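# Nonconvex Fenchel Duality and a Schaefer Theorem for Real Variables under Difference Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathcal F$ be any set of lower semicontinuous functions with values in $\mathbb R\cup\{+\infty\}$. Programs are formed by adding positive multiples of its members and imposing bounds and difference constraints $x_i-x_j\le c$. We determine when Fenchel's duality relation holds for every pair of such programs, jointly feasible or not, with arbitrary continuous separable functions as multipliers. It holds exactly when the members of $\mathcal F$ are all convex, or all convex in the variables $e^{\alpha x_i}$ for one $\alpha$, or all in one of the limiting classes $\alpha=\pm\infty$, or all submodular.

We also prove a dichotomy for any finite set of closed constraints, again combined with bounds and difference constraints. If they lie in one of these classes, or are closed under the median, then feasibility can be decided in polynomial time to any fixed tolerance on any fixed range. Otherwise it is NP-hard for some tolerance and range.

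## 1. Introduction

For a convex $f$ and a concave $g$, the relation

$$(+)\qquad \inf(f-g)=\sup(g^*-f^*)$$

holds under a regularity condition on the two domains. Ben-Tal [2] removed the condition by restricting both functions to their common domain; see [17] for a recent development. In the last section of [2] he gave a proof that avoids separation, with a view to nonconvex functions.

Nonconvex versions of (+) do exist when the multipliers may be nonlinear in each variable. One obtains them from a change of variables [3] and from submodularity [1], [14]. We ask for the converse: which classes of functions have such a theorem?

We answer this for all classes that can be combined with bounds and difference constraints, that is, in which real variables may be bounded, copied, shifted and compared. The functions need only be lower semicontinuous. In particular they may take the value $+\infty$, so that arbitrary closed constraints are covered.

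For variables with finitely many values much is known. Kolmogorov, Thapper and Živný [12] characterized the corresponding duality through symmetric operations, and Thapper and Živný [18] settled the complexity of finite-valued costs. For constraints, the dichotomy between P and NP-hardness is due to Schaefer [16] in the Boolean case, and to Bulatov [7] and Zhuk [19] in general.

For continuous variables the closest results we know are [4] and [6]. Bodirsky, Jonsson and von Oertzen [4] treat semialgebraic constraints added to all of linear programming, where only convexity survives. Bodirsky, Mamino and Viola [6] prove tractability for convex, submodular and increasing piecewise linear homogeneous costs, and maximality of the submodular class. We know of no published classification of either duality or complexity for arbitrary closed data.

Section 2 states the problem and verifies duality for the classes in our list. Section 3 proves the main tool: the closed sets preserved by a symmetric, monotone, translation-equivariant mean are all preserved by one exponential mean, possibly a limiting one. Section 4 deduces that the list is complete. Section 5 gives the dichotomy for approximate feasibility.

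The following notation is used.

- A function is *closed* if it is lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$.
- $\delta(\cdot|S)$ is the indicator function of $S$, and $\|\cdot\|$ is the maximum norm.
- $\wedge$, $\vee$ and $\operatorname{med}$ are the minimum, the maximum and the median of three.
- $\varphi_\alpha(s)=e^{\alpha s}$ for real $\alpha\ne0$, and $\varphi_0(s)=s$.
- $E_\alpha(s,t)=\varphi_\alpha^{-1}\big(\tfrac12\varphi_\alpha(s)+\tfrac12\varphi_\alpha(t)\big)$, with $E_{-\infty}=\wedge$ and $E_{+\infty}=\vee$.

Operations on numbers act on vectors coordinatewise. An operation *preserves* a set if it maps tuples of points of the set into the set. The empty set counts as connected.

## 2. Fenchel duality with separable prices

A *difference polytope* is a set in $\mathbb R^n$ given by finite upper and lower bounds on all variables and by constraints $x_i-x_j\le c_{ij}$.

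Let $\mathcal F$ be a set of closed functions, in any numbers of variables. A *program* over $\mathcal F$ is a function

$$f(x)=c+\sum_{k=1}^m w_kf_k(x_{S_k})+\delta(x|P).$$

Here $m\ge0$, $c\in\mathbb R$, $w_k>0$, $f_k\in\mathcal F$, each $S_k$ is a tuple of indices with repetitions allowed, and $P$ is a difference polytope. Programs are closed and bounded below, and their domains are bounded.

A *price* is a function $p(x)=\sum_ip_i(x_i)$ with all $p_i$ continuous. Put

$$f^*(p)=\sup_x(p(x)-f(x)),\qquad g^*(p)=\inf_x(p(x)-g(x)).$$

We call $\mathcal F$ a *Fenchel class* if

$$\inf(f-g)=\sup_p\,(g^*(p)-f^*(p)) \tag{1}$$

whenever $f$ and $-g$ are programs on the same $\mathbb R^n$, each with nonempty domain. The two domains may be disjoint. In that case (1) is a separation theorem.

**Example 1.** Let $A_1=\{(0,1),(1,0)\}$, let $A_2$ be the diagonal of the unit square, and take $f=\delta(\cdot|A_1)$ and $g=-\delta(\cdot|A_2)$. Every price satisfies
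$$p(0,1)+p(1,0)=p(0,0)+p(1,1).$$
So the right side of (1) is $0$, while the left side is $+\infty$.

**Proposition 1.** *Let $B$ be a compact box containing both domains. The right side of (1) equals the minimum of $\int f\,d\mu-\int g\,d\mu'$ over probability measures $\mu,\mu'$ on $B$ with the same one-dimensional marginals.*

**Proof.** For a tuple $\kappa$ of signed measures, let $V(\kappa)$ be the same minimum under the conditions $\mu_i-\mu_i'=\kappa_i$ on the marginals. Then $V$ is proper and convex, and its level sets are weak\* compact. Its conjugate is $f^*(p)-g^*(p)$. The assertion is the identity $V(0)=V^{**}(0)$. $\square$

For $\alpha\in[-\infty,+\infty]$, call a closed function *$\alpha$-convex* if

$$2f(E_\alpha(x,y))\le f(x)+f(y)\qquad\text{for all }x,y.$$

For finite $\alpha$ this says that $f$ is convex in the variables $\varphi_\alpha(x_i)$. For $\alpha=-\infty$ it says that $\wedge$ preserves $\operatorname{dom}f$ and that $f$ is nondecreasing on $\operatorname{dom}f$. The case $\alpha=+\infty$ is the mirror image.

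As usual, $f$ is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for all $x,y$.

The next proposition is essentially known.

**Proposition 2.** *If the members of $\mathcal F$ are all $\alpha$-convex for one $\alpha$, or are all submodular, then $\mathcal F$ is a Fenchel class.*

**Proof.** Each property passes to programs. By Proposition 1 it suffices to find, for each $\mu$, a probability measure $\bar\mu$ that depends only on the marginals of $\mu$ and satisfies $\int f\,d\bar\mu\le\int f\,d\mu$ for all programs $f$. We may assume that the right side is finite.

For finite $\alpha$, use Jensen's inequality and the point with coordinates $\varphi_\alpha^{-1}\big(\int\varphi_\alpha(x_i)\,d\mu\big)$.

For the other cases let $X^1,X^2,\dots$ be independent samples from $\mu$. If $\alpha=-\infty$, then $X^1\wedge\dots\wedge X^N$ converges almost surely to the vector $\bar x$ of left endpoints of the supports of the marginals. Hence $f(\bar x)\le f(X^1)$ almost surely. The case $\alpha=+\infty$ is symmetric.

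In the submodular case we use rearrangement, as in [14]. Repeated replacement of a pair of samples by its meet and join sorts all coordinates of $X^1,\dots,X^N$ simultaneously, and does not increase $\sum_jf(X^j)$. Let $q$ be the vector of marginal quantile functions. Letting $N\to\infty$, Fatou's lemma gives $\int_0^1f(q(s))\,ds\le\int f\,d\mu$. $\square$

## 3. Sets preserved by a mean

A *mean* is a symmetric nondecreasing function $\omega:\mathbb R^2\to\mathbb R$ with $\omega(0,0)=0$ and $\omega(s+c,t+c)=\omega(s,t)+c$. Equivalently,

$$\omega(s,t)=\frac{s+t}2+\psi\Big(\frac{s-t}2\Big),$$

where $\psi$ is even and 1-Lipschitz and $\psi(0)=0$. Means are nonexpansive in the maximum norm, and they preserve difference polytopes.

By Nagumo's theorem [15], the quasi-arithmetic means of this kind are the $E_\alpha$ with finite $\alpha$. We assume no such structure, and $\psi$ may oscillate at every scale.

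We shall use the following fact several times.

**(K)** *Suppose a class of compact sets is closed under fixing a coordinate, and all coordinate projections of its members are intervals. Then its members are connected.*

This follows by induction, since a compact set with a connected projection and connected fibres is connected.

A *contact* of an open set $U$ consists of a point $a\notin U$ and a $C^2$ function $\phi$ such that $\phi(a)=0$ and all points near $a$ with $\phi<0$ lie in $U$. We write $\nu=\nabla\phi(a)$ and $H=\nabla^2\phi(a)$.

**Lemma 1.** *Suppose $\omega$ preserves the open set $U$. For every contact and every $v\perp\nu$, as $t\downarrow0$,*

$$\sum_i\nu_i\psi(tv_i)\le\tfrac12t^2\,v^THv+O\big(t\|\psi(tv)\|\big)+o(t^2). \tag{2}$$

*In particular, put $\lambda(t)=\psi(t)/t$. If $i\ne j$ and $\nu_i\nu_j\ne0$, then*

$$\operatorname{sgn}(\nu_i)\,\lambda(t/|\nu_i|)+\operatorname{sgn}(\nu_j)\,\lambda(t/|\nu_j|)\le O(t). \tag{3}$$

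**Proof.** The points $x^\pm=a\pm tv-\psi(tv)$ satisfy $\omega(x^+,x^-)=a$, so they are not both in $U$. For small $t$, therefore, $\phi\ge0$ at one of them. Taylor's formula gives (2). For (3), take $v=e_i/\nu_i-e_j/\nu_j$. $\square$

The next lemma refines a standard local test for convexity; compare [10, Section 2.1].

**Lemma 2.** *Let $U$ be open, connected and not convex. Then $U$ has uncountably many contacts with pairwise nonproportional gradients, each of which has $v^THv<0$ for some $v\perp\nu$.*

**Proof.** Since $U$ is polygonally connected, there are points $x,y,z$ with $[x,y]\cup[y,z]\subset U$ and $[x,z]\not\subset U$. They are not collinear. Take the least $s\in(0,1]$ for which
$$I=[\,y+s(x-y),\;y+s(z-y)\,]$$
is not contained in $U$. Choose affine coordinates $(\xi,\zeta,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which $I=[-1,1]\times\{0\}\times\{0\}$ and $y=(0,-1,0)$.

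For small $\eta>0$, and then small $\beta>0$, the faces $\xi=\pm1$ and $\zeta=-\eta$ of the cylinder
$$Z=\{|\xi|\le1,\ |\zeta|\le\eta,\ |w|\le\beta\}$$
lie in $U$. Here $|w|$ is the Euclidean norm. For $\theta\in[-1,1]$, let $a_\theta$ minimize

$$q_\theta=\zeta-\frac\eta5(\xi-\theta)^2+\frac{2\eta}{\beta^2}|w|^2$$

over $Z\setminus U$. The minimum is at most $0$, because $I\not\subset U$. On the remaining faces, $\zeta=\eta$ and $|w|=\beta$, we have $q_\theta>0$. Hence $a_\theta$ is interior to $Z$, and $\phi=q_\theta-q_\theta(a_\theta)$ gives a contact.

Let $\xi_\theta$ be the first coordinate of $a_\theta$. The first two entries of $\nu$ are $\frac{2\eta}5(\theta-\xi_\theta)$ and $1$. The vector $v=(1,-\nu_1,0)$ is orthogonal to $\nu$, and $v^THv=-2\eta/5$.

Adding the optimality inequalities for $\theta$ and $\theta'$ gives $(\theta-\theta')(\xi_\theta-\xi_{\theta'})\le0$. So $\theta-\xi_\theta$ is strictly increasing, and the gradients are pairwise nonproportional. $\square$

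**Theorem 1.** *For every mean $\omega$ there is an $\alpha\in[-\infty,+\infty]$ such that $E_\alpha$ preserves every closed set, in any dimension, that $\omega$ preserves.*

**Proof.** Call a set *invariant* if $\omega$ preserves it. We may assume that some closed invariant set is not preserved by $\wedge$, and that some is not preserved by $\vee$. Otherwise an infinite $\alpha$ serves.

*Step 1: two inequalities for $\lambda$.* Let $R$ be closed and invariant, with $x,y\in R$ and $m=x\wedge y\notin R$. Put $S=\{i:x_i>y_i\}$. Let $U$ be the set of $(s,t)\in\mathbb R^2$ for which some $z\in R$ with $z\ge m$ satisfies

$$z_i-m_i<s\quad(i\in S),\qquad z_i-m_i<t\quad(i\notin S).$$

This set is open and invariant. Taking $z=x$ and $z=y$ shows that $(0,\infty)^2\setminus U$ is bounded. It is nonempty because $m\notin R$ and $R$ is closed.

Hence the product $st$ attains a positive maximum $M$ on $(0,\infty)^2\setminus U$. At a maximizer, $\phi=M-st$ gives a contact whose gradient has two negative entries. By (3), and by the mirror argument for $\vee$, there are $b,c,C>0$ such that

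$$\lambda(t)+\lambda(bt)\ge-Ct,\qquad \lambda(t)+\lambda(ct)\le Ct. \tag{4}$$

Since $|\lambda|\le1$, we may take these to hold for all $t>0$.

*Step 2: connectedness.* If $\psi(t_0)=\pm t_0$ for some $t_0>0$, then $\lambda=\pm1$ on $(0,t_0]$, contrary to (4). Thus $\omega(s,t)$ lies strictly between $s$ and $t$ whenever $s\ne t$. Closed invariant subsets of $\mathbb R$ are therefore intervals, and by (K) compact invariant sets are connected.

For a compact invariant $R$, the set $U=R+(-\varepsilon,\varepsilon)^n$ is open, connected and invariant. It suffices to find one finite $\alpha$ for which all the sets $\varphi_\alpha(U)$ are convex. Letting $\varepsilon\downarrow0$ then proves the theorem for compact sets, and intersecting with boxes proves it for closed sets.

*Step 3: the behaviour of $\lambda$ at zero.* Write
$$\lambda(t)+\lambda(bt)=[\lambda(t)+\lambda(ct)]+[\lambda(bt)+\lambda(bct)]-[\lambda(ct)+\lambda(bct)].$$
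Together with (4), this gives $|\lambda(t)+\lambda(bt)|\le C't$. Replacing $b$ by $1/b$ if necessary, assume $b\le1$.

If $b=1$, put $\Lambda=0$. If $b<1$, put
$$\Lambda(t)=\lim_{k\to\infty}(-1)^k\lambda(b^kt),$$
which converges locally uniformly. In both cases $\Lambda$ is continuous on $(0,\infty)$, and

$$\lambda(t)=\Lambda(t)+O(t),\qquad \Lambda(bt)=-\Lambda(t).$$

*Step 4: the case $\Lambda\not\equiv0$.* Consider any contact of $U$. Replacing $t$ by $b^{2k}t$ in (3) and letting $k\to\infty$ gives

$$\operatorname{sgn}(\nu_i)\,\Lambda(t/|\nu_i|)+\operatorname{sgn}(\nu_j)\,\Lambda(t/|\nu_j|)\le0\qquad(t>0).$$

Replacing $t$ by $bt$ reverses the sign of the left side, so equality holds. Thus $|\nu_i/\nu_j|$ is a multiplicative period of $|\Lambda|$.

The function $|\Lambda|$ is continuous, has zeros, and is not identically zero. Its group of periods is therefore discrete. Consequently the gradients of contacts lie on countably many lines. By Lemma 2, $U$ is convex, and $\alpha=0$ serves.

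*Step 5: the case $\Lambda\equiv0$.* Now $\gamma(t)=2\psi(t)/t^2$ is bounded. Choose $t_k\downarrow0$ so that

$$\alpha=\lim_{k\to\infty}\frac1{\log(1/t_k)}\int_{t_k}^1\gamma(t)\,\frac{dt}t$$

exists. For each $r>0$ the function $\gamma(rt)$ has the same limit, since its integral differs by a bounded amount. Divide (2) by $t^2/2$ and take this average. We obtain

$$\alpha\sum_i\nu_iv_i^2\le v^THv \tag{5}$$

for every contact of $U$ and every $v\perp\nu$.

Suppose that $\varphi_\alpha(U)$ is not convex. Lemma 2 gives a contact $\tilde\phi$ and a vector $\tilde v\perp\tilde\nu$ with $\tilde v^T\tilde H\tilde v<0$. Since $\tilde\nu\neq0$, the contact point lies in the closure of $\varphi_\alpha(U)$. As $U$ is bounded, it has the form $\varphi_\alpha(a)$.

Then $\phi=\tilde\phi\circ\varphi_\alpha$ gives a contact of $U$ at $a$. Put $v_i=\tilde v_i/\varphi_\alpha'(a_i)$. We have $v\perp\nu$, and $\varphi_\alpha''=\alpha\varphi_\alpha'$ gives

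$$v^THv=\tilde v^T\tilde H\tilde v+\alpha\sum_i\nu_iv_i^2.$$

This contradicts (5). $\square$

## 4. Characterization of Fenchel classes

Let $\Gamma$ be a collection of closed sets, of any dimensions. A *system* over $\Gamma$ consists of a difference polytope and finitely many constraints $x_S\in R$ with $R\in\Gamma$. A set is *definable* if it is a coordinate projection of the solution set of a system.

An *operation of $\Gamma$* is a nondecreasing map $u:\mathbb R^k\to\mathbb R$ that preserves all members of $\Gamma$ and satisfies $u(0)=0$ and $u(a+c\mathbf 1)=u(a)+c$. Compositions of operations are operations.

Following the usual method for finite domains [11], regard the values $z_a=u(a)$, $a\in\mathbb R^k$, as unknowns. Then $u$ is an operation exactly when they solve the following infinite system $\Sigma_k$:

- $\min_ja_j\le z_a\le\max_ja_j$ and $z_a-z_b\le\max_j(a_j-b_j)$ for all $a,b$;
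- $(z_{a^1},\dots,z_{a^r})\in R$ whenever $R\in\Gamma$ and $(a^1_j,\dots,a^r_j)\in R$ for every $j$.

Each coordinate function $z_a=a_j$ is a solution. The bounds confine $z$ to a compact product space, so further closed conditions can be tested on finite subsystems.

**Lemma 3.** *If no two-point subset of $\mathbb R$ is definable, then some $E_\alpha$ preserves all members of $\Gamma$.*

**Proof.** Let $\tau(s,t)=(t,s)$. Take a finite subsystem of $\Sigma_2$ that is invariant under $\tau$ and includes the bounds on its unknowns. Choose a solution $\bar z$ minimizing $\sum_a|z_a-z_{\tau a}|$, and confine each $z_a$ to the interval between $\bar z_a$ and $\bar z_{\tau a}$.

By minimality, every remaining solution has $\{z_a,z_{\tau a}\}=\{\bar z_a,\bar z_{\tau a}\}$ for all $a$. Both $\bar z$ and its image under $\tau$ remain. So each set $\{\bar z_a,\bar z_{\tau a}\}$ is definable, which forces $\bar z_a=\bar z_{\tau a}$.

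By compactness $\Sigma_2$ has a symmetric solution. This is a mean, and Theorem 1 applies. $\square$

**Lemma 4.** *Let $\beta$ be one of $\wedge$, $\vee$, $\operatorname{med}$, and let $\eta>0$. If an operation $u$ of $\Gamma$ agrees with $\beta$ on arguments from $\{0,\eta\}$, then $\beta$ preserves all members of $\Gamma$.*

**Proof.** Take $\beta=\operatorname{med}$. Say that $u$ has *range $T$ in place $j$* if $u(te_j)=0$ for $|t|\le T$. By hypothesis, monotonicity and translation, $u$ has range $\eta$ in each place. Being nonexpansive, it satisfies $|u(te_j)|\le(|t|-\eta)_+$.

Define $u_0(x,y,z)=x$ and $u_{l+1}(x,y,z)=u(u_l(x,y,z),y,z)$. Then $u_l$ has range $l\eta$ in the first place, and it keeps the ranges of $u$ in the other two. Treating the three places in turn gives an operation $u'$ with any prescribed range $T$ in all of them.

If $x\le y\le z\le x+T$, then
$$y=u'(x,y,y)\le u'(x,y,z)\le u'(y,y,z)=y.$$
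The other orderings are alike. So $u'$ agrees with the median on arguments within $T$ of each other, and $T$ is arbitrary.

For $\wedge$ use the same iteration with two places and $t\ge0$. For $\vee$ use $t\le0$. $\square$

We return to programs. By a *level set* we mean a set $\{f\le0\}$ with $f$ a program. The next proof adapts a connectedness argument from minimax theory [13].

**Lemma 5.** *If all level sets are connected, then so are all finite intersections of level sets.*

**Proof.** Assume this for intersections of $k$ level sets. Let $C$ be an intersection of $k-1$ of them, and let $f,g$ be programs. By (K) it suffices to show that the coordinate projections of
$$L=C\cap\{f\le0\}\cap\{g\le0\}$$
are intervals. Suppose that $L$ has points on both sides of a hyperplane $x_i=c$, but none on it.

For $0<\theta<1$, the set $C\cap\{\theta f+(1-\theta)g\le0\}$ is connected and contains $L$. So its section $T_\theta$ by the hyperplane is nonempty. This section is also connected, by the induction hypothesis. It is covered by the closed sets $\{f\le0\}$ and $\{g\le0\}$, which have no common point in it. Hence it meets exactly one of them.

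By compactness and lower semicontinuity, each alternative holds on a closed subset of $(0,1)$. One of them therefore holds for all $\theta$, say the first. Choose $x^\theta\in T_\theta$. Then
$$f(x^\theta)\le0,\qquad(1-\theta)g(x^\theta)\le-\theta\min f.$$
A cluster point as $\theta\downarrow0$ lies in $L$ and on the hyperplane, a contradiction. $\square$

The set $\mathcal M$ of all means is compact and metrizable under locally uniform convergence. Given a probability measure $\pi$ on $\mathcal M$, call $h$ *$\pi$-convex* if

$$\int h(\omega(x,y))\,d\pi(\omega)\le\tfrac12h(x)+\tfrac12h(y)\qquad\text{for all }x,y.$$

Such a $\pi$ is the analogue of a symmetric fractional polymorphism in [12].

**Lemma 6.** *If $\mathcal F$ is a Fenchel class, then for some $\pi$ all programs are $\pi$-convex.*

**Proof.** Let $f$ be a program, let $x,y\in\operatorname{dom}f$, and put $m=x\wedge y$ and $M=x\vee y$. The difference polytope

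$$P=\{z:\ m\le z\le M,\ \ z_i-z_j\le\max(m_i-m_j,\,M_i-M_j)\ \text{for all } i,j\}$$

contains $m$ and $M$. The uniform measures on $\{x,y\}$ and on $\{m,M\}$ have the same marginals. By (1) with $g=-\delta(\cdot|P)$, and Proposition 1, some $z\in P$ satisfies $2f(z)\le f(x)+f(y)$. The formula

$$\omega(s,t)=\min\Big\{s\vee t,\ \min_j\big[z_j+\max\big((s\wedge t)-m_j,\ (s\vee t)-M_j\big)\big]\Big\}$$

defines a mean with $\omega(x,y)=z$.

Now take finitely many $f_k\in\mathcal F$ and $x^k,y^k\in\operatorname{dom}f_k$, and put
$$d_k(\omega)=2f_k(\omega(x^k,y^k))-f_k(x^k)-f_k(y^k).$$
These functions are lower semicontinuous on $\mathcal M$. Apply the preceding paragraph to $\sum_kw_kf_k$, with disjoint blocks of variables, on a large box. It shows that

$$\min_{\mathcal M}\sum_kw_kd_k\le0\qquad\text{whenever all }w_k>0. \tag{6}$$

Let $Z$ be the set of finite vectors that dominate $(\int d_k\,d\pi)_k$ for some $\pi$. It is nonempty, closed, convex, closed upwards and bounded below. If $0\notin Z$, then $\inf_Z\langle w,\cdot\rangle>0$ for some $w\ge0$. Since $Z$ is bounded below, we can perturb $w$ to make all its entries positive, contradicting (6).

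So some $\pi$ has $\int d_k\,d\pi\le0$ for all $k$. By weak compactness, one $\pi$ serves for all members of $\mathcal F$ and all pairs of points. It then serves for all programs. $\square$

**Theorem 2.** *A set $\mathcal F$ of closed functions is a Fenchel class if and only if its members are all $\alpha$-convex for one $\alpha\in[-\infty,+\infty]$, or are all submodular.*

**Proof.** Sufficiency is Proposition 2. Let $\mathcal F$ be a Fenchel class.

*Case 1: all level sets are connected.* Let $\Gamma$ be the collection of all level sets. The solution set of a system over $\Gamma$ is an intersection of level sets, so it is connected by Lemma 5. By Lemma 3, some $E_\alpha$ preserves all level sets.

Let $f\in\mathcal F$ and $x,y\in\operatorname{dom}f$. For a large box $B$, the level set
$$\{(z,z')\in B:\ f(z)+f(z')\le f(x)+f(y)\}$$
contains $(x,y)$ and $(y,x)$. Applying $E_\alpha$ to these two points shows that $f$ is $\alpha$-convex. (For the passage from quasiconvex sums to convex summands, compare [8].)

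*Case 2: some level set is disconnected.* Take $\pi$ from Lemma 6. We use the following facts about closed $\pi$-convex functions $h$ with bounded domain.

- The property passes to restrictions to boxes, to partial minima, and to averages of translates.
- It passes to $h_r(x)=\min_{\|z\|\le r}h(x+z)$, because means are nonexpansive.
- Almost every $\omega$ preserves the closure of $\operatorname{dom}h$. To see this, use a countable dense subset of $\operatorname{dom}h$.

We first find $a'<b'$ such that

$$\omega(a',b')\in\{a',b'\}\quad\text{almost surely.} \tag{7}$$

By (K), some level set has a coordinate projection with a gap $(a,b)$. Minimize the program over the other coordinates, and restrict the result to $[a,b]$. This gives a closed $\pi$-convex function $h$ with $h(a),h(b)\le0$ and $h>0$ on $(a,b)$.

If $\operatorname{dom}h$ is not dense in $[a,b]$, a gap in its closure gives (7). Otherwise let $r=(b-a)/4$. Then $h_r$ is bounded on $[a-r/2,\,b+r/2]$, so
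$$W(s)=\int_{-r/2}^{r/2}h_r(s+t)\,dt$$
is continuous and $\pi$-convex on $[a,b]$. It is nonpositive at the endpoints and positive at the midpoint. Let $(a',b')$ be a component of $\{W>0\}$. Since $W(a')=W(b')=0$, we again get (7).

Let $\Delta\in(0,\infty]$ be the supremum of the $t$ for which $\omega(0,t)\in\{0,t\}$ almost surely. By monotonicity, translation and continuity, almost every $\omega$ either equals $\wedge$ on all pairs within distance $\Delta$, or equals $\vee$ on all of them. Let $\rho$ be the probability of the first event. By symmetry assume $\rho\ge\frac12$. Every $\pi$-convex $h$ satisfies

$$\rho\,h(z\wedge z')+(1-\rho)\,h(z\vee z')\le\tfrac12h(z)+\tfrac12h(z')\qquad\text{if }\|z-z'\|\le\Delta, \tag{8}$$

where a term with coefficient zero is omitted.

Fix $f\in\mathcal F$ and $x,y\in\operatorname{dom}f$. Restrict $f$ to the box between $x\wedge y$ and $x\vee y$, and let $D$ be the closure of its domain. By Lemma 4, $\wedge$ preserves $D$, and so does $\vee$ if $\rho<1$. For $r>0$ the function $f_r$ is finite on $D$, and $f_r\uparrow f$ as $r\downarrow0$.

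Any two points $z\le z'$ of $D$ are joined by a finite increasing chain in $D$ with steps of norm at most $\Delta$. To see this, take a maximal chain $C$ of $D$ between them. It is compact, and the sum of the coordinates embeds it in $\mathbb R$. If $c\le c'$ are consecutive in $C$, they are the only points of $D$ in the box they span. Hence $\omega(c,c')\in\{c,c'\}$ almost surely, and $\|c'-c\|\le\Delta$. Now choose a finite subchain from $z$ to $z'$ whose neighbours either are consecutive in $C$ or have coordinate sums within $\Delta$.

If $\rho>\frac12$, then (8) shows that $f_r$ is nondecreasing along such chains. Hence $f_r(x\wedge y)\le\min(f(x),f(y))$. Letting $r\downarrow0$ shows that $f$ is $(-\infty)$-convex.

If $\rho=\frac12$, take such chains $(x^i)$ from $x\wedge y$ to $x$ and $(y^j)$ from $x\wedge y$ to $y$. They move in disjoint sets of coordinates. Put $z^{ij}=x^i\vee y^j\in D$. Then (8) gives

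$$f_r(z^{ij})+f_r(z^{i+1,j+1})\le f_r(z^{i+1,j})+f_r(z^{i,j+1}).$$

Summing over $i,j$ and letting $r\downarrow0$ yields $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. $\square$

**Corollary 2.1.** *A set of closed functions containing $s\mapsto s$ and $s\mapsto-s$ is a Fenchel class if and only if its members are all convex or all submodular.*

**Proof.** These two functions are both $\alpha$-convex only for $\alpha=0$. $\square$

Outside the submodular case, duality with arbitrary separable prices forces the strong duality of [2], with only $n$ multipliers.

**Corollary 2.2.** *Let $\mathcal F$ be a Fenchel class with a member that is not submodular. Then there is a continuous $\varphi:\mathbb R\to\mathbb R$ with the following property. If $f$ and $-g$ are programs and $A=\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, then*

$$\inf_A(f-g)=\max_{y\in\mathbb R^n}\Big\{\inf_A(p_y-g)-\sup_A(p_y-f)\Big\},\qquad p_y(x)=\sum_iy_i\varphi(x_i).$$

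**Proof.** The programs are $\alpha$-convex for one $\alpha$. If $\alpha$ is finite, take $\varphi=\varphi_\alpha$ and apply [2, Example 2] in the variables $\varphi_\alpha(x_i)$. That result is the displayed identity, with linear prices, for a convex $f$ and a concave $g$.

If $\alpha=-\infty$, then $f$ and $-g$ are nondecreasing on $A$, and $\wedge$ preserves $A$. Hence $\inf_A(f-g)=\inf_Af-\sup_Ag$, and $\varphi=0$ serves. The case $\alpha=+\infty$ is symmetric. $\square$

**Remarks**

1. No class in Theorem 2 contains another. The graph of $E_\alpha$ is preserved by $E_\alpha$ and by no other $E_\beta$, as its points over $(0,1)$ and $(1,0)$ show. The submodular function $-s^2$ is not $\alpha$-convex for any $\alpha$.

2. The difference constraints are what single out the exponentials. If variables could only be bounded and copied, convexity in the variables $\varphi(x_i)$ would give duality for every homeomorphism $\varphi$ of $\mathbb R$.

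## 5. A dichotomy for systems of constraints

Let $\Gamma$ be a finite collection of closed sets. An *$\varepsilon$-solution* of a system is a vector in which, for each constraint, the constrained tuple is within $\varepsilon$ of a tuple satisfying that constraint. Each one-sided bound and each difference constraint counts as a constraint.

Following the approach to approximate decision in [9], define the problem $\operatorname{Feas}(\Gamma,K,\varepsilon)$. Its input is a system with rational constants and all bounds in $[-K,K]$. The answer must be "yes" if there is a solution, and "no" if there is no $\varepsilon$-solution.

We use two published results.

- (Schaefer [16], in the form given in [11].) A set of Boolean relations containing $\{0\}$ and $\{1\}$ is preserved by one of $\wedge$, $\vee$, $\operatorname{med}$ and $x\oplus y\oplus z$, or else it has a finite subset whose satisfiability problem is NP-complete.
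- (Jeavons, Cohen and Gyssens [11].) On a fixed finite chain, satisfiability is in P for finitely many relations that are all preserved by $\wedge$, all by $\vee$, or all by $\operatorname{med}$.

**Theorem 3.** *Let $\Gamma$ be a finite collection of closed sets.*

*(a) If all its members are preserved by one $E_\alpha$ with $\alpha\in[-\infty,+\infty]$, or all by the median, then $\operatorname{Feas}(\Gamma,K,\varepsilon)$ is solvable in polynomial time for every fixed $K,\varepsilon>0$.*

*(b) Otherwise $\operatorname{Feas}(\Gamma,K,\varepsilon)$ is NP-hard for some $K,\varepsilon>0$.*

**Proof.** (a) We may take $\varepsilon$ rational. Relax each constant of the input to a neighbouring multiple of $\varepsilon/2$, and intersect each constraint with the appropriate cube $[-K,K]^r$. Only finitely many compact sets $R$ now occur, independently of the input. All of them are preserved by the given operation.

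Suppose the operation is $E_\alpha$ with $\alpha$ finite. Then $\varphi_\alpha(R)$ is compact and convex. Fix a rational polytope $Q_R$ with
$$\varphi_\alpha(R)\subset Q_R\subset\varphi_\alpha\big(R+[-\varepsilon/2,\varepsilon/2]^r\big).$$
Replace each $R$ by $Q_R$ and solve the resulting linear program.

In the other cases, replace each $R$ by its image under rounding down to multiples of $\varepsilon/2$. Rounding is monotone, so it commutes with $\wedge$, $\vee$ and $\operatorname{med}$. The resulting finite problem is therefore in P.

In either case, a solution of the input gives a solution of the new problem, and a solution of the new problem gives an $\varepsilon$-solution of the input.

(b) By Lemma 3 some two-point set is definable. After a shift it is $\{0,\eta\}$ with $\eta>0$. Regard the definable subsets of the cubes $\{0,\eta\}^r$ as Boolean relations, and call this collection $\mathcal B$. It contains both constants. It also contains the order relation, which $x\oplus y\oplus z$ does not preserve.

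Suppose that $\mathcal B$ is preserved by $\beta\in\{\wedge,\vee,\operatorname{med}\}$, of arity $k$. Take a finite subsystem of $\Sigma_k$ that includes its bounds and the unknowns $z_a$ with $a\in\{0,\eta\}^k$. Require these unknowns to lie in $\{0,\eta\}$, and project the solution set onto them. The result belongs to $\mathcal B$ and contains the $k$ coordinate functions. So it contains the tuple $(\beta(a))_a$.

By compactness, some operation of $\Gamma$ agrees with $\beta$ on $\{0,\eta\}^k$. By Lemma 4, $\beta$ preserves all members of $\Gamma$, contrary to assumption.

Hence satisfiability is NP-complete for some $B_1,\dots,B_l\in\mathcal B$. Fix a defining system for each $B_j$. By compactness there is an $\varepsilon>0$ such that every $2\varepsilon$-solution of each of these systems projects to within $\eta/3$ of a point of the corresponding $B_j$. Relax their constants by less than $\varepsilon$ to rational numbers, and choose $K$ to cover all their bounds.

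Given a Boolean instance, replace each constraint by a copy of its system, with fresh auxiliary variables. A satisfying assignment extends to a solution. Conversely, in any $\varepsilon$-solution, rounding the original variables to the nearer of $0$ and $\eta$ satisfies the instance. $\square$

**Corollary 3.1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\Gamma$ be a finite collection of closed sets. Then $\operatorname{Feas}(\Gamma,K,\varepsilon)$ is solvable in polynomial time for all fixed $K,\varepsilon$ if and only if the indicator functions of its members form a Fenchel class or the median preserves all its members.*

**Proof.** A set with a submodular indicator function is preserved by $\wedge$. Now compare Theorems 2 and 3. $\square$

The tolerance in Theorem 3(a) is fixed, and nothing is asserted there about exact feasibility. For $\alpha=+\infty$ the exact problem already includes mean payoff games [5].

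**Example 2.** The curves $x+y=0$ and $y=x^3$ are monotone, so the median preserves both, and Theorem 3(a) applies. The first is preserved by $E_\alpha$ only for $\alpha=0$, and the second is not convex. This pair therefore has polynomial approximate feasibility but no Fenchel duality.

**Example 3.** The constraint $e^x+e^y\ge e^z$ is preserved by $E_1$, and the constraint $x+y\le z$ is preserved by $E_0$. Each alone gives a Fenchel class.

Apply $E_\alpha$ to their boundary points over $(x,y)=(0,1)$ and $(1,0)$. The first constraint requires $\alpha\ge1$, and the second requires $\alpha\le0$. Moreover, the points $(1,0,1)$, $(0,1,1)$ and $(1,1,2)$ satisfy the second constraint, while their median $(1,1,1)$ does not. Taken together, with bounds and difference constraints, the two constraints have duality gaps, and their feasibility problem is NP-hard for some fixed range and tolerance.
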